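# Time bounds of two-phase and multi-phase algorithms for L-convex function minimization with many forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the minimal minimizer of an L♮-convex function on $\mathbb Z^n_+$ lies within a known distance $r$ of one of $K$ given vectors. We show that, in every dimension, it can be reached in $O((r+1)\sqrt K)$ steepest descent steps and jumps, along a trajectory that first only rises and then only falls. With $k\le\log_2K$ monotone phases the bound is $O((r+1)kK^{1/k})$. In sufficiently high dimension this is optimal among deterministic local-query algorithms, up to an absolute constant. For fixed $k$ and large $K$ it is also optimal among randomized ones.

## 1 Introduction and Result

Iterative auctions lead to the problem of minimizing a discrete convex function along a trajectory that rarely changes direction. A function $g:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ is *L♮-convex* [10] if
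$$g(p)+g(q)\ge g((p+\lambda\mathbf 1)\wedge q)+g(p\vee(q-\lambda\mathbf 1))\qquad(p,q\in\operatorname{dom}g,\ \lambda\in\mathbb Z_+),$$
where $\wedge$ and $\vee$ are the componentwise minimum and maximum. We assume that $\operatorname{dom}g=\mathbb Z^n_+$, as in auctions, and that $g$ has a minimizer. Its unique minimal minimizer is denoted by $p^*$. Put
$$\|z\|^+=\max(0,\max_i z(i)),\qquad \|z\|^-=\|-z\|^+,\qquad \eta(p,q)=\|p-q\|^++\|p-q\|^-.$$

Write $\chi_X$ for the characteristic vector of $X\subseteq\{1,\dots,n\}$. Let $X^+(p)$ be the minimal minimizer of $g(p+\chi_X)$, and $X^-(p)$ the maximal minimizer of $g(p-\chi_X)$. An *up-update* replaces $p$ by $p+\chi_{X^+(p)}$, and a *down-update* replaces it by $p-\chi_{X^-(p)}$. The two-phase algorithm of [12] performs up-updates until $X^+(p)=\emptyset$, and then down-updates until $X^-(p)=\emptyset$. Murota and Shioura [11] proved that it reaches $p^*$ from any $p^\circ$ within $2\eta(p^\circ,p^*)$ updates.

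This bound measures the value of one forecast of $p^*$. We ask what a two-phase algorithm can achieve with many forecasts, which may be far apart and mutually incomparable. Our assumption is the following.

**(A)** The algorithm is given a set $S\subseteq\mathbb Z^n_+$ of at most $K$ forecasts and an integer $r\ge0$, such that $\eta(q,p^*)\le r$ for some $q\in S$.

In one *round*, an algorithm announces a vector $p\in\mathbb Z^n_+$ and receives $X^+(p)$ and $X^-(p)$. It has no other access to $g$. It chooses its first vector freely, and it may jump between rounds. It is a *$k$-phase algorithm* if its announcements $p_1,\dots,p_Q$ end with $p_Q=p^*$ and there are indices $1=j_0\le j_1\le\dots\le j_k=Q$ such that $p_{j_{h-1}},\dots,p_{j_h}$ is nondecreasing for odd $h$ and nonincreasing for even $h$. Thus monotonicity is required of every query.

**Theorem 1.1** *Under (A), for every $k\ge1$ there is a deterministic $k$-phase algorithm that uses at most $72(r+1)k\lceil K^{1/k}\rceil$ rounds. Its work between rounds is polynomial in $n$, $K$, $k$, and the bit length of the input.*

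The bound depends neither on $n$ nor on the distances between the forecasts. It cannot be improved, even with more informative answers.

**Theorem 1.2** *Let $r\ge0$ and $1\le k\le\log_2K$. There are a dimension $n$ and a set of at most $K$ forecasts for which the following worst-case bounds hold over integer-valued $g$ satisfying (A). They hold even if a round at $p$ returns $g(\tilde p)-g(p)$ for every $\tilde p$ with $\|\tilde p-p\|_\infty\le1$.*

(i) *Every deterministic $k$-phase algorithm needs at least $(r+1)kK^{1/k}/33$ rounds.*

(ii) *If a randomized algorithm produces a $k$-phase run of at most $Q$ rounds ending at $p^*$ with probability at least $2/3$, then $Q\ge\frac{r+1}{3}\left(\frac{K^{1/k}}{220}-1\right)$.*

**Corollary 1.3** *Under (A), with unrestricted dimension and $1\le k\le\log_2K$, the optimal worst-case number of rounds of a deterministic $k$-phase algorithm is $\Theta((r+1)kK^{1/k})$. In particular, it is $\Theta((r+1)K)$ for one phase and $\Theta((r+1)\sqrt K)$ for two phases.*

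**Example 1.4** Let $n=1$ and $r=0$. A two-phase algorithm can rise through every $\lceil\sqrt K\rceil$-th forecast and then fall through the last block. This is the strategy of the egg-dropping puzzle [4]. Theorem 1.1 shows that its dependence on $K$ survives when the forecasts have no linear order. The dependence on $r$ does change. For $n=1$ there are at most $(2r+1)K$ possible values of $p^*$, so $O(\sqrt{(r+1)K})$ rounds suffice. By Theorem 1.2, the full factor $r+1$ is needed in high dimension. □

The closest earlier technique is the median search of Emamjomeh-Zadeh, Kempe and Singhal [8]. It locates a target in a graph with logarithmically many shortest-path queries, and gives $O(\log K)$ rounds here when $r=0$. It does not control the direction of movement. Our algorithm uses an asymmetric median, restricted to lie above the current vector. The main new point is a telescoping bound on the number of forecasts that are overshot without being refuted.

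Sakaue and Oki [15] studied warm starts for L♮-convex minimization from one prediction. Srinivas and Blum [17] used $K$ predictions by interleaving $K$ runs, at a factor $K$ in time. Dinitz et al. [5] selected among predicted duals for bipartite matching, using objective values and the $\ell_1$ error. Neither of these two works restricts the trajectory.

## 2 Motivation from Auction Theory

Consider $n$ item types with supplies $c\in\mathbb Z^n_+$, and $m$ bidders. The valuations $f_1,\dots,f_m$ are defined on the integer box $[0,c]$, and are integer-valued, nondecreasing, and strong substitutes (equivalently, M♮-concave). For unit supplies this is the gross-substitutes model. The integer equilibrium prices are the minimizers of the Lyapunov function [2]
$$L(p)=\sum_{i=1}^m\max_x\{f_i(x)-p\cdot x\}+p\cdot c\qquad(p\in\mathbb Z^n_+).$$
This function is L♮-convex, and the bidders' demand sets at $p$ determine $X^+(p)$ and $X^-(p)$ [12]; see [7] for fast implementations. One of our rounds is therefore one round of bidding.

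The two-phase auctions of [1, 12] let the auctioneer start from expected prices while reversing direction only once. Their length, however, grows linearly with the error of that single estimate. Cutting-plane methods [14] avoid this growth, but give up monotonicity and depend on $n$. Long steps [16] need a step length, and finding it by binary search [6] also requires non-monotone queries.

**Corollary 2.1** *Suppose that bidders report demand sincerely, and that the minimal equilibrium price vector lies within a known $\eta$-distance $r$ of one of $K$ given price vectors. Then an ascending phase followed by a descending phase, with price jumps allowed, reaches it in $O((r+1)\sqrt K)$ rounds. The bound is independent of the numbers of items, units, and bidders.*

For instance, suppose that items have known sizes $s(i)\in[0,1]$ with $\max_is(i)=1$. Suppose also that $|p^*(i)-\gamma s(i)|\le r$ for an unknown price per size $\gamma\in[0,V]$, where $1\le r\le V$. One of the vectors $\lfloor jrs\rfloor$, $0\le j\le V/r$, is within distance $3r$ of $p^*$. Hence two phases take $O(\sqrt{rV})$ rounds, and three take $O(r^{2/3}V^{1/3})$. An auction with unit steps needs $\Omega(V)$ rounds in the worst case.

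The lower bounds also hold for multi-unit auctions with two bidders; see Remark 3.7.

## 3 Proof

### 3.1 Proof of Theorem 1.1

We use the following inequality.

**Lemma 3.1** ([10, Theorem 7.7]) *Let $p,q\in\operatorname{dom}g$ with $\|p-q\|^+>0$, and let $Y=\arg\max_i\{p(i)-q(i)\}$. Then $g(p)+g(q)\ge g(p-\chi_Y)+g(q+\chi_Y)$.*

The next lemma is essentially contained in the analyses of [9, 12]. We include its short proof.

**Lemma 3.2** *An up-update preserves $\|p-p^*\|^+$, and reduces $\|p-p^*\|^-$ by one if that quantity is positive. The same holds for a down-update with the signs exchanged.*

*Proof* Let $p'=p+\chi_X$ with $X=X^+(p)$. If $\|p'-p^*\|^+>\|p-p^*\|^+$, then $Y=\arg\max(p'-p^*)$ is contained in $X$. Lemma 3.1 gives $g(p'-\chi_Y)\le g(p')$, contradicting the minimality of $X$. If $\|p'-p^*\|^-=\|p-p^*\|^->0$, then $Y=\arg\max(p^*-p')$ is disjoint from $X$. Since $g(p^*-\chi_Y)>g(p^*)$, Lemma 3.1 gives $g(p'+\chi_Y)<g(p')$, contradicting the optimality of $X$.

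Now let $p'=p-\chi_X$ with $X=X^-(p)$. If $\|p-p^*\|^-$ increases, then $Y=\arg\max(p^*-p')\subseteq X$ and $g(p'+\chi_Y)<g(p')$. If $\|p-p^*\|^+$ is positive and unchanged, then $Y=\arg\max(p'-p^*)$ is disjoint from $X$ and $g(p'-\chi_Y)\le g(p')$. Both conclusions contradict the choice of $X$. □

It follows that $p=p^*$ if and only if $X^+(p)=X^-(p)=\emptyset$. The whole algorithm stops as soon as it receives this answer.

Put $\rho=2r$, and replace each forecast $q$ by the *candidate* $a=(q-r\mathbf 1)\vee\mathbf 0$. Fix a candidate $a^\circ$ with
$$a^\circ\le p^*\le a^\circ+\rho\mathbf 1 .$$
Let $\theta=\lceil K^{1/k}\rceil$ and $\lambda=3\theta$. The following procedure takes a set $A\ni a^\circ$ of candidates and a number $\kappa\ge|A|$. The set $U$ holds the candidates still being pursued, and $D$ holds those deferred to the next phase.

**Procedure Reduce**

- **Step 0:** Set $U:=A$, $D:=\emptyset$, and $p:=\bigwedge_{a\in A}a$.
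- **Step 1:** If $|U|\le\kappa/\lambda$, return $D\cup U$.
- **Step 2:** Set $M:=\lceil\lambda\sqrt{|U|/\kappa}\rceil$. Find an integer minimizer $p'$, subject to $x\ge p$, of
$$\Phi(x)=\sum_{a\in U}\Big(M\,\|x-(a\vee p)\|^++\|x-a\|^-\Big).$$
- **Step 3:** Announce $p'$ and make $2\rho+1$ up-updates, announcing each resulting vector. Let $p''$ be the last one, and set $X:=\{i\mid p''(i)-p'(i)>\rho\}$.
- **Step 4:** Define
$$\begin{aligned}
O&=\{a\in U\mid p'\not\le a\vee p\},\\
U_1&=\{a\in U\mid \|p'+\chi_X-(a\vee p)\|^+=\|p'-(a\vee p)\|^+\},\\
U_2&=\{a\in U\mid \|p'+\chi_X-a\|^-=\|p'-a\|^--1\},\\
U'&=(U_1\cap U_2)\setminus O.
\end{aligned}$$
Set $D:=D\cup(O\cap U_1)$, $U:=U'$, and $p:=p''$. Go to Step 1.

The announcements are nondecreasing, and each iteration uses $4r+2$ rounds.

**Lemma 3.3** *Until $p^*$ is found, either $a^\circ\in D$, or $a^\circ\in U$ and $p\le p^*$.*

*Proof* This holds initially. Consider an iteration with $a^\circ\in U$ and $p\le p^*$, and put $b=a^\circ\vee p$. Then $b\le p^*\le b+\rho\mathbf 1$. For $i\in X$, Lemma 3.2 gives
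$$p'(i)+1-b(i)\le p''(i)-\rho-b(i)\le\|p''-p^*\|^+=\|p'-p^*\|^+\le\|p'-b\|^+ .$$
Thus $a^\circ\in U_1$. If $a^\circ\in O$, it enters $D$.

Otherwise $p'\le b\le p^*$, and so $p''\le p^*$. If $p''\ne p^*$, then
$$0<\|p''-p^*\|^-=\|p'-p^*\|^--2\rho-1\le\|p'-a^\circ\|^--\rho-1 .$$
In particular, $\|p'-a^\circ\|^->0$. For $i\notin X$ we obtain
$$a^\circ(i)-p'(i)\le p^*(i)-p''(i)+\rho\le\|p'-a^\circ\|^--1 .$$
Hence $a^\circ\in U_2$, and therefore $a^\circ\in U'$. □

The key estimate is the next one.

**Lemma 3.4** *Reduce makes at most $18\theta$ iterations and returns at most $\kappa/\theta$ candidates.*

*Proof* We compare $p'$ with two other feasible vectors.

First take $p'+\chi_X$. The first term of $\Phi$ rises by $M$ for each $a\in U\setminus U_1$, and is unchanged for $a\in U_1$. The second term never rises, and falls by one for each $a\in U_2$. By the optimality of $p'$,
$$|U'|\le|U_2|\le M|U\setminus U_1|\le M(|U|-|U'|).\tag{3.1}$$

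Next take $p'-\chi_Z\ge p$, where $Z=\{i\notin X\mid p'(i)>p(i)\}$. No first term rises. For $a\in O\cap U_1$, the positive maximum of $p'-(a\vee p)$ is attained only in $Z$, so the first term falls by $M$. Each second term rises by at most one. For $a\in U_2$, the positive maximum of $a-p'$ is attained only in $X$, so the second term does not rise. Therefore
$$M|O\cap U_1|\le|U\setminus U_2|\le|U|-|U'|.\tag{3.2}$$

Put $\sigma=\lambda\sqrt{|U|/\kappa}$. Initially $\sigma\le\lambda$. At the start of every iteration $\sigma>1$, and so $\sigma\le M\le2\sigma$. By (3.1), the next value of $\sigma$ is at most
$$\sigma\sqrt{1-\frac1{2\sigma+1}}\le\sigma-\frac{\sigma}{4\sigma+2}\le\sigma-\frac16 .$$
Hence there are at most $6\lambda=18\theta$ iterations. By (3.2), one iteration adds to $D$ at most
$$\frac{\sqrt\kappa}{\lambda}\cdot\frac{|U|-|U'|}{\sqrt{|U|}}\le\frac{2\sqrt\kappa}{\lambda}\Big(\sqrt{|U|}-\sqrt{|U'|}\Big)$$
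candidates. These bounds telescope to $|D|\le2\kappa/\lambda$. The returned set thus has size at most $3\kappa/\lambda=\kappa/\theta$. □

The last phase must not overshoot, and uses a simpler procedure.

**Procedure Finish**

- **Step 0:** Set $p:=\bigwedge_{a\in A}a$.
- **Step 1:** Set $p:=p\vee\bigwedge_{a\in A}a$ and announce it. Make $\rho+1$ up-updates, announcing each resulting vector.
- **Step 2:** Delete from $A$ every $a$ with $p\not\le a+\rho\mathbf 1$. Go to Step 1.

Here $p\le p^*$ throughout, so $a^\circ$ is never deleted. If an iteration does not find $p^*$, then by Lemma 3.2 some coordinate $i$ rises in all $\rho+1$ updates. A candidate minimizing $a(i)$ is then deleted. Thus Finish finds $p^*$ within $|A|(2r+2)$ rounds.

Both procedures have descending versions. Replace each $a$ by $a+\rho\mathbf 1$, reverse the order, and exchange $\vee$ with $\wedge$, $\|\cdot\|^+$ with $\|\cdot\|^-$, and up-updates with down-updates. The proofs carry over because Lemma 3.2 is symmetric. In the descending version of Reduce we may take $p'\ge\mathbf 0$, since replacing $x$ by $x\vee\mathbf 0$ increases no term of the objective.

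The algorithm alternates directions, starting upward. In phase $h<k$ it runs Reduce with $\kappa=\theta^{k-h+1}$. In phase $k$ it runs Finish on at most $\theta$ candidates. To connect two phases, let $\bar p$ be the vector in Step 0 of the next procedure. An ascending phase ends by announcing the join of $\bar p$ and the last announced vector, if there is one. A descending phase ends with their meet. Each phase uses at most $18\theta(4r+2)+1\le72(r+1)\theta$ rounds.

Finally, minimizing $\Phi$ amounts to minimizing $\sum_a(M\alpha_a-\gamma_a)$ subject to
$$x\ge p,\qquad \gamma_a\le0\le\alpha_a,\qquad x(i)-\alpha_a\le(a\vee p)(i),\qquad \gamma_a-x(i)\le-a(i).$$
These are difference constraints with integer right-hand sides, so an integer optimum can be found in polynomial time. This proves Theorem 1.1. □

### 3.2 The hard functions

Put $T=\lfloor r/3\rfloor$ and $t=T+1\ge(r+1)/3$. Fix a finite ordered binary tree. Each internal node $v$ has a hidden bit $\beta_v$, which selects the left child if it is $0$ and the right child if it is $1$. The bits determine a *true path* from the root to the *true leaf*.

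We construct a function for which a query examines only one root-to-leaf path, and each bit takes $t$ examinations to learn. We use the following standard facts [10, Chapter 7]. Convex functions of one coordinate, convex functions of a difference of two coordinates, and maxima of shifted coordinates are L♮-convex. L♮-convexity is preserved by sums, positive multiples, restriction to boxes, and partial minimization.

**Hiding one bit.** The maximum below is in the style of Nemirovski and Yudin [13], and the random layers are in the style of adaptivity lower bounds such as [3]. Let $E$ be a large integer and $B=E^T$. Choose a uniformly random chain
$$\{1,\dots,B\}=J_0\supset J_1\supset\dots\supset J_T,\qquad|J_\tau|=E^{T-\tau}.$$
Given a bit $\beta$, put $u(j)=2\tau$ for $j\in J_\tau\setminus J_{\tau+1}$ with $\tau<T$, and $u(j)=2T+\beta$ for the single $j\in J_T$. For $x',x\in\mathbb Z$ and $w\in\mathbb Z^B$, define
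$$\begin{aligned}\varphi_u(x',x,w)={}&2B\max\{x',\max_j(w(j)-u(j))\}-2\sum_jw(j)\\&+2\max\{x,\max_jw(j)-2T\}-x-x'.\end{aligned}\tag{3.3}$$

Fix $x'$. The unique best $x$ is $\max_jw(j)-2T$. If the first maximum equals $\nu\ge x'$, the unique best $w$ is $u+\nu\mathbf 1$, because $\max_jw(j)-2\sum_jw(j)$ is strictly decreasing in every coordinate. The resulting value is $\nu-x'$ plus a constant. Hence the minimum value does not depend on $x'$, and is attained only at
$$w=u+x'\mathbf 1,\qquad x=x'+\beta .\tag{3.4}$$

**Assembling the tree.** For each node $v$ we define a finite, integer-valued L♮-convex function $g_v$ whose minimizer is unique and nonnegative. A leaf has no variables, and its function is zero. All constants below are chosen to work for all of the finitely many choices of bits and chains. They therefore carry no hidden information.

Let the children of $v$ have functions $h_0$ and $h_1$. Choose an integer $\Delta\ge1$ bounding all coordinates of their minimizers. Take $2\Delta+1$ independent chains, all with the bit $\beta_v$, and set
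$$F_v=\sum_{\ell=1}^{2\Delta+1}\varphi_{u^\ell}(x_{\ell-1},x_\ell,w^\ell),\qquad x_0=0 .$$
By (3.4), the unique minimizer of $F_v$ has $x_\ell=\ell\beta_v$. In particular, the variable $x=x_{2\Delta+1}$ equals $0$ or $2\Delta+1$ there.

Let $C$ be a positive integer exceeding every absolute change of $h_0$ or $h_1$ under a unit coordinate step within $[\mathbf 0,\Delta\mathbf 1]$. Define
$$\begin{aligned}
H_0(x,y)&=\min_{\mathbf 0\le z\le\Delta\mathbf 1}\Big\{h_0(z)+C\|y-z\|_1+2C\sum_j\max(0,x-z(j))\Big\},\\
H_1(x,y)&=\min_{\mathbf 0\le z\le\Delta\mathbf 1}\Big\{h_1(z)+C\|y-z\|_1+2C\sum_j\max(0,z(j)-x+\Delta+1)\Big\}.
\end{aligned}$$
Both functions are L♮-convex and bounded below. In each coordinate of $z$, the added penalty is convex and all its slopes have absolute value at least $C$. Consequently the minima are attained, respectively, at
$$z_0=\operatorname{cl}(y\vee x\mathbf 1),\qquad z_1=\operatorname{cl}(y\wedge(x-\Delta-1)\mathbf 1),\tag{3.5}$$
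where $\operatorname{cl}$ truncates each coordinate to $[0,\Delta]$. Put
$$g_v=\Lambda F_v+H_0(x,y_0)+H_1(x,y_1),$$
with an integer $\Lambda$ so large that every minimizer of $g_v$ minimizes $F_v$.

If $\beta_v=0$, the unique minimizer has $x=0$, $y_0=\arg\min h_0$, and $y_1=\mathbf 0$. If $\beta_v=1$, it has $x=2\Delta+1$, $y_0=\Delta\mathbf 1$, and $y_1=\arg\min h_1$. All its coordinates lie in $[0,2\Delta+2T+1]$. Thus the numbers $\Delta$, and the total number of chains, can be fixed independently of $E$.

Finally, choose $\Delta$ and $C$ in the same way for the root function, and put
$$g(p)=\min_{\mathbf 0\le z\le\Delta\mathbf 1}\{g_{\rm root}(z)+C\|p-z\|_1\}=g_{\rm root}(\operatorname{cl}p)+C\|p-\operatorname{cl}p\|_1 .\tag{3.6}$$
The hard instance is the restriction of $g$ to $\mathbb Z^n_+$.

**The forecasts.** In the minimizer $p^*$, replace each block $w^\ell$ belonging to a node of the true path by $x_\ell\mathbf 1$. The resulting vector depends only on the true leaf, and we take it as the forecast of that leaf. The error in such a block is $u^\ell-\beta_v\mathbf 1$. It vanishes if $T=0$, and otherwise has entries in $[-1,2T]$, where $2T+1\le r$. Hence (A) holds with one forecast per leaf.

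**The leaf named by a query.** Given $p$, start at the root with the point $\operatorname{cl}p$. At an internal node, go left with the point $z_0$ if $x\le\Delta$, and go right with $z_1$ otherwise. We say that $p$ *names* the leaf reached, and *probes* the nodes on the way. Three properties follow from (3.5).

(a) The vector $p^*$ names the true leaf.

(b) If $p\le q$, the leaf named by $p$ is weakly to the left of the leaf named by $q$. This is because all the maps in (3.5) are monotone.

(c) The differences $g(\tilde p)-g(p)$ for $\|\tilde p-p\|_\infty\le1$ are determined by the functions $F_v$ of the probed nodes, evaluated within $\ell_\infty$-distance one of the induced points.

For (c), note that the maps in (3.5) do not increase $\ell_\infty$-distances. If $x\le\Delta$, then $z_1=\mathbf 0$ throughout the neighborhood. If $x\ge\Delta+1$, then $z_0=\Delta\mathbf 1$ throughout it. The function of the unprobed child therefore contributes only a constant, which cancels.

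A node is *opened* at its $t$-th probe. Its ancestors are opened no later.

**Lemma 3.5** *The answers can be simulated without using any bit before its node is opened. For sufficiently large $E$, independent of the algorithm, the simulated and actual runs coincide for all bit assignments with probability at least $0.99$.*

*Proof* At the $\tau$-th probe of a node, $\tau\le T$, expose $J_\tau$ in each of its chains. Evaluate (3.3) with the indices in $J_\tau$ omitted from the first maximum. From the $t$-th probe on, use the bit and evaluate exactly. By (c), this defines the simulated answers.

At the $\tau$-th probe, let $j$ maximize $w(j)$ over $J_{\tau-1}$, with ties broken by index. Given the simulated past, $j\in J_\tau$ has probability $1/E$. If $j\notin J_\tau$, then $w(j)-u(j)\ge w(i)-u(i)+2$ for every $i\in J_\tau$. The omission then changes no value in the neighborhood. A union bound over the chains, the values of $\tau$, and the bit assignments completes the proof. □

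### 3.3 Proof of Theorem 1.2

Let $d$ be the largest integer with $\sum_{j=0}^k\binom dj\le K$. Then $d\ge k$ and $K<(e(d+1)/k)^k$, so
$$d\ge\frac{kK^{1/k}}{2e}.\tag{3.7}$$

We use the following tree. The root has direction "right", and every other node has the direction of the edge entering it. The child lying in a node's direction is its *straight child*. The other is its *turning child*, and moving to it is a *turn*. A path ends at depth $d$ or immediately after its $k$-th turn, whichever comes first. There are $\sum_{j=0}^k\binom dj\le K$ leaves.

Call an opened node *light* if fewer than $t/2$ of its first $t$ probes went to its turning child, and *heavy* otherwise.

**Lemma 3.6** *Suppose that the true path has $k$ turns, all made at opened light nodes. Then the run is not a $k$-phase run ending at $p^*$.*

*Proof* Suppose it is such a run, with breakpoints $j_0,\dots,j_k$. Let $v_h$ be the node of the $h$-th turn, and $c_h$ its turning child. By (b), during phase $h$ the named leaves move weakly in the direction of $v_h$.

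We claim that one of the first $t$ probes of $v_h$ goes to its straight child in a round $s_h\ge j_{h-1}$. The claim implies that every round after $s_h$ which probes $c_h$ has index greater than $j_h$.

For $h=1$ the claim follows from lightness. Assume it for some $h<k$. More than $t/2$ of the first $t$ probes of $v_{h+1}$ go to its straight child, and all of them probe $c_h$. Up to and including the opening of $v_h$, fewer than $t/2$ rounds probe $c_h$. Hence one of these probes comes after that opening, and so after $s_h$. Its index exceeds $j_h$, and we take it as $s_{h+1}$.

By (a), the last round names the leaf $c_k$. It therefore comes after $s_k$, and its index exceeds $j_k=Q$. This is a contradiction. □

*Proof of* (i). Fix chains for which the simulation is exact for every bit assignment. Choose each bit when its node is opened: turn if the node is light, and go straight otherwise. Choose the remaining bits arbitrarily.

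Every internal node of the true path must be opened. Otherwise, flipping its bit would change the true leaf without changing the run. By Lemma 3.6 the true path has fewer than $k$ turns, so its length is $d$.

At each of its $d$ internal nodes, at least $t/2$ probes went to the child off the path. The subtrees of these children are disjoint. Thus $Q\ge dt/2$, and (3.7) gives
$$Q\ge\frac{(r+1)kK^{1/k}}{12e}\ge\frac{(r+1)kK^{1/k}}{33}.\qquad\square$$

*Proof of* (ii). We show that $Q\ge t(d/(40k)-1)$, which suffices by (3.7). We may assume that $\varepsilon=10k/d\le1$. Let each bit specify a turn independently with probability $\varepsilon$. Stop the simulated run after at most $Q$ rounds, and repeat its last announcement $t$ more times. If it ends at $p^*$, the whole true path is then opened.

The waiting time for $k$ turns has mean $d/10$. By Markov's inequality, the true path has fewer than $k$ turns with probability at most $0.1$.

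Expose the bits as their nodes are opened, working downward within a round. Whether a node is heavy and lies on the true path is known before its bit is exposed. Suppose that the first turn at a heavy node of the true path occurs at the $i$-th such node. The turning children of these $i$ nodes have disjoint subtrees, each probed at least $t/2$ times. Hence $i\le2(Q+t)/t$. The probability that the true path turns at a heavy node is therefore at most $2\varepsilon(Q/t+1)$.

Lemmas 3.5 and 3.6 now give
$$\tfrac23\le0.01+0.1+2\varepsilon(Q/t+1),$$
and so $Q/t+1\ge d/(40k)$. □

**Remark 3.7** The hard functions arise from markets. For $g$ in (3.6), put $W(p)=g(p)-C\sum_ip(i)$ and $f(x)=\inf_{p\in\mathbb Z^n}\{W(p)+p\cdot x\}$. By discrete conjugacy [10, Theorem 8.12], $f$ is an integer-valued M♮-concave function and $W(p)=\max_x\{f(x)-p\cdot x\}$. By (3.6), the domain of $f$ is $[\mathbf 0,2C\mathbf 1]$, and there the infimum is attained at some $p\ge\mathbf 0$. Hence $f$ is nondecreasing.

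Two bidders with valuation $f$, and $2C$ units of each type, give the Lyapunov function $2g$. Their demand sets at $p$ are determined by the differences $W(p\pm\chi_X)-W(p)$, which the simulation supplies. Thus Theorem 1.2 applies to auctions that elicit complete demand sets at anonymous integer item prices.

## 4 Concluding Remark

We have determined, up to an absolute constant, the number of rounds that a deterministic algorithm with $k\le\log_2K$ monotone phases needs when it is given $K$ forecasts and an error bound $r$. If the error bound is wrong, the algorithm of Section 3.1 may run out of candidates. It can then continue with the two-phase algorithm of [12], and still reaches $p^*$ after at most two further phases.

Three questions remain open. The bound of [11] for one forecast needs no advance knowledge of the error, whereas ours does, and we do not know the best guarantee without it. Our lower bounds use a very large dimension, so the optimal bound for a prescribed $n$ may be smaller. Finally, when $k$ grows with $K$, the randomized lower bound is weaker than the deterministic one by a factor of order $k$.
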